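\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}

\begin{document}

\title{Sharp lower bounds for some planar regional control problems with a large harvesting effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regional control problems of Ani\c{t}a, Ani\c{t}a, Capasso and Mo\c{s}neagu, in which the control region is paid for by boundary length and area. The habitat is a smooth planar domain or a rectangle. The bound $L$ on the effort tends to infinity and the other data are fixed. We prove lower bounds over all regions and match them, constant included. For harvesting with a continuous growth rate, the best net profit falls short of its limit by $(c+o(1))L^{-1/4}\log^{3/4}L$. The constant $c\geq0$ is given by an optimal stopping problem, and is positive if the growth rate is nonnegative and not identically zero. Eradicating an age-structured pest with positive intrinsic growth rate costs asymptotically an explicit multiple of $L^{-1/2}\log^{1/2}L$. For the related finite horizon problem the rate is $L^{-1/2}\log^{3/2}L$, unless the pest vanishes by itself. Whenever the constant is positive, almost all the boundary of a nearly optimal region belongs to small, nearly equal discs, whose radius, number and distribution we find. It follows that, in these cases and for large $L$, the infima of the usual mollified level set functionals do not converge to the optimal values.
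\end{abstract}

\noindent\textbf{Keywords} Regional control; optimal harvesting; pest eradication; perimeter penalization; small traps.

\section{Introduction}

The optimal harvesting of a diffusing population is a classical subject (see \cite{A} and its references). The regional version, in which the support $\omega$ of the effort must also be chosen and paid for, was introduced in \cite{ACM}. The paper \cite{AACM} treats it together with the eradication of an age-structured pest; see also \cite{ACD}. These works give optimality conditions for the effort, eigenvalue criteria for eradication, and a level set descent that improves a given region. They do not determine how far the cost can be lowered, or what the best region looks like. We answer both questions, to leading order, when the admissible effort is large.

The habitat $\Omega\subset\mathbb{R}^2$ is a bounded $C^2$ domain or a rectangle. A \emph{region} is a measurable set $\omega\subset\Omega$ whose perimeter $P(\omega)$ relative to $\Omega$ is finite. This is the length measured by the level set formulation of \cite{AACM}. The price of a region is
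$$\mathcal{C}(\omega)=\alpha P(\omega)+\beta|\omega|,\qquad \alpha,\beta>0.$$
The harvested population $y=y^u$ obeys
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_ty-d\Delta y=a(x)y-\chi_\omega(x)u(x,t)y &\text{in }\Omega\times(0,T),\\
\partial_\nu y=0 &\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0 &\text{in }\Omega,
\end{array}\right.
\end{equation}
where $d,T>0$ and $0\leq u\leq L$. We assume:
\begin{description}
\item[(H1)] $a\in C(\overline\Omega)$, of arbitrary sign;
\item[(H2)] $y_0\in L^\infty(\Omega)$, $y_0\geq0$, $y_0\not\equiv0$.
\end{description}
Hypothesis (H1) is stronger than the condition $a\in L^\infty(\Omega)$ of \cite{AACM}. Theorem \ref{harvest} states that, as $L\to\infty$,
$$\sup_{\omega,u}\Big\{\int_0^T\!\!\int_\omega uy^u\,dx\,dt-\mathcal{C}(\omega)\Big\}
=Y_*-\sqrt\alpha\,\Big(\frac{3\log^3L}{dL}\Big)^{1/4}\Big(\int_\Omega\sqrt{a^+y_*}\,dx+o(1)\Big).$$
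The number $Y_*$ and the function $y_*$ come from an optimal stopping problem. If $a\geq0$ and $a\not\equiv0$, then $y_*$ is the unharvested density at time $T$ and $Y_*=\int_\Omega y_*$.

For a pest with intrinsic growth rate $r^*>0$, Theorem \ref{erad} gives the least price of a region that allows eradication. For a pest that does not vanish by itself by time $T$, Theorem \ref{final} gives the least value of the final population plus the price. The two values are asymptotic to
$$2\alpha r^*|\Omega|\sqrt{\frac{\log L}{dL}}\qquad\text{and}\qquad\frac{\alpha|\Omega|}{T}\sqrt{\frac{\log^3L}{dL}}.$$

Nearly optimal regions must break up into many nearly equal discs, in the sense of Definition \ref{pattern}. For harvesting, the density of the discs is proportional to $\sqrt{a^+y_*}$, provided this function is not zero. For the pest it is uniform, even if the pest initially occupies only a small part of the habitat. We make no claim about the local arrangement of the discs, or about moderate values of $L$.

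The closest earlier results are of two kinds. The first concerns small absorbing traps. Their effective absorption is described in \cite{RT,CM}, and our construction is of this classical type. The positions of traps of prescribed shape and size are optimized by asymptotic methods in \cite{KTW,GK}. In particular, Grebenkov and Kolokolnikov \cite{GK} find a square root law for the density of identical perfect traps that minimizes a mean capture time. Connected Dirichlet obstacles of bounded length are studied in \cite{HZ}. In our problems the shape, size and number of the pieces are all free, and the lower bounds must cover every set of finite perimeter.

The second kind concerns the Ohta--Kawasaki energy, whose minimizers and almost minimizers at small volume fraction consist of nearly equal round droplets \cite{M,GMS}. From these works we borrow the idea of balancing, on each component, the perimeter against a logarithmic self-energy. That energy is static, with a quadratic interaction. Two of our three problems depend on the very small fraction of a population that survives up to time $T$. We bound this fraction from below by estimating the logarithm of the solution, a device that goes back to Nash \cite{N}.

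Section 2 contains three estimates common to all the problems. Section 3 treats harvesting and Section 4 treats the pest. Each of the last two ends with a consequence for the level set approximation.

\section{The absorption produced by a region of given boundary length}

Unless stated otherwise, limits are taken as $L\to\infty$. Positive constants $C,c$ and the terms $o(\cdot)$ may depend on the data and on auxiliary objects that have been fixed, but they are uniform in $\omega$. For $0<\gamma\leq1$ put
$$\kappa_\gamma=2\sqrt{\frac{\gamma\log L}{dL}},\qquad\rho_\gamma=2\sqrt{\frac{d}{\gamma L\log L}},\qquad
\mathcal{E}(f)=\int_\Omega\big(d|\nabla f|^2+L\chi_\omega f^2\big)dx.$$
We shall see that $\kappa_\gamma$ is the length needed for one unit of absorption, and that $\rho_\gamma$ is the best radius.

We use the following facts from \cite{ACMM}. A bounded planar set of finite perimeter is, up to null sets and in a unique way, an at most countable disjoint union of indecomposable sets whose perimeters add up to its own. We call them its \emph{components} and represent each by its points of density one. The diameter of a component is at most half its perimeter in $\mathbb{R}^2$.

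Let $|\omega|\leq|\Omega|/2$, and let $E_i$ be the components of $\omega$. The trace inequality and the relative isoperimetric inequality give
\begin{equation}\label{diam}
\operatorname{diam}E_i\leq CP(E_i),\qquad|\omega|\leq CP(\omega)^2.
\end{equation}
Let $\sigma_\omega$ be the perimeter measure of $\omega$ in $\Omega$, so that $\sigma_\omega=\sum_i\sigma_{E_i}$. The \emph{efficiency} of a component $E$ with $\overline E\subset\Omega$ is
$$e_\gamma(E)=\frac{\sqrt{4\pi|E|}}{P(E)}\cdot\frac{2k}{1+k^2},\qquad k=\sqrt{\frac{|E|}{\pi\rho_\gamma^2}}.$$
Both factors are at most $1$. If $\overline E$ meets $\partial\Omega$, we set $e_\gamma(E)=1$. Finally, let
$$\sigma_\omega^\gamma=\sum_ie_\gamma(E_i)\,\sigma_{E_i}\leq\sigma_\omega.$$
Weak convergence of measures is tested against $C(\overline\Omega)$.

\begin{defi}\label{pattern}
Let $f\in L^1(\Omega)$, $f\geq0$, $f\not\equiv0$. Regions $\omega_L$ form a \emph{disc pattern with radius $\rho_\gamma$ and density $f$} if:
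\begin{itemize}
\item[(i)] $\sigma_{\omega_L}/P(\omega_L)$ converges weakly to $f\,dx/\int_\Omega f$;
\item[(ii)] for some $\delta_L\to0$, a fraction at least $1-\delta_L$ of $P(\omega_L)$ is carried by components $E$ such that $\overline E\subset\Omega$ and
$$\Big|\frac{|E|}{\pi\rho_\gamma^2}-1\Big|+\Big|\frac{P(E)}{2\pi\rho_\gamma}-1\Big|\leq\delta_L.$$
\end{itemize}
\end{defi}

The number of components in (ii) is asymptotic to $P(\omega_L)/(2\pi\rho_\gamma)$. Regions with $|\omega_L|\leq|\Omega|/2$ form such a pattern as soon as, for some $n_L\to0$,
\begin{equation}\label{crit}
\sigma_{\omega_L}/n_L\rightharpoonup f\,dx\qquad\text{and}\qquad\sigma^\gamma_{\omega_L}/n_L\rightharpoonup f\,dx.
\end{equation}
Indeed, the diameters tend to zero and the limit does not charge $\partial\Omega$, so the components touching $\partial\Omega$ have total length $o(n_L)$. Also $\sum_i(1-e_\gamma(E_i))P(E_i)=o(n_L)$, and Markov's inequality gives (ii).

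In the next two lemmas we suppose that
\begin{equation}\label{small}
|\omega|\leq|\Omega|/2,\qquad P(\omega)\leq L^{-1/2}\log^2L,
\end{equation}
and we write
$$W=1+\frac{P(\omega)}{\kappa_1},\qquad
\mathcal{Q}(\eta)=d\int_\Omega|\nabla\eta|^2dx+\frac1{\kappa_1}\int_\Omega\eta^2\,d\sigma^1_\omega.$$

\begin{lem}\label{trial}
Under \eqref{small} there are a union $\mathcal B$ of discs, whose radii have sum $o(1)$, and a function $\phi\in H^1(\Omega)$ with $0\leq\phi\leq1$ and $\phi=1$ outside $\mathcal B$, such that for each fixed $\eta\in C^1(\overline\Omega)$,
$$\mathcal{E}(\eta\phi)\leq\mathcal{Q}(\eta)+o(W).$$
\end{lem}

\begin{proof}
Let $P_i=P(E_i)$, $K=L^{1/2}\log^{-3}L$ and $r_i=C_0P_i$, with $C_0$ a large constant. Then $\sum_iKr_i=o(1)$ and $\log K\sim\frac12\log L$. We choose points $x_i$ and angles $\theta_i$ such that $E_i\subset B(x_i,r_i)$ and
\begin{equation}\label{angle}
\begin{aligned}
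&2\theta_i|E_i|\leq(1+o(1))P_i^2,\\
&\operatorname{length}(\Omega\cap\partial B(x_i,r))\leq(1+o(1))\theta_ir\quad\text{for }r\leq Kr_i.
\end{aligned}
\end{equation}
If $\overline E_i\subset\Omega$, take $x_i\in E_i$ and $\theta_i=2\pi$. If $\Omega$ is a rectangle and $\overline E_i$ meets two sides, take their common corner and $\theta_i=\pi/2$. Otherwise take $x_i\in\overline E_i\cap\partial\Omega$ and $\theta_i=\pi$. The inclusion follows from \eqref{diam}. The first line of \eqref{angle} is the isoperimetric inequality, applied after reflection in the sides that are met. A $C^2$ boundary is first flattened near $x_i$, with distortion $1+o(1)$. This flattening also gives the second line.

Let $\phi_i$ equal a constant $c_i\in[0,1]$ on $B(x_i,r_i)$, equal $1$ outside $B(x_i,Kr_i)$, and be affine in $\log|x-x_i|$ in between. Then
$$d\int_\Omega|\nabla\phi_i|^2+L\int_{E_i}\phi_i^2\leq(1+o(1))\Big[\frac{2\theta_id}{\log L}(1-c_i)^2+L|E_i|c_i^2\Big].$$
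For the best $c_i$ the bracket equals
$$\Gamma_i=\Big(\frac1{L|E_i|}+\frac{\log L}{2\theta_id}\Big)^{-1}.$$
If $\theta_i=2\pi$, this is exactly $e_1(E_i)P_i/\kappa_1$. In the other cases,
$$\Gamma_i\leq\frac12\sqrt{\frac{2\theta_i|E_i|\,dL}{\log L}}\leq(1+o(1))\frac{P_i}{\kappa_1}.$$

Put $\phi=\inf_i\phi_i$ and $\mathcal B=\bigcup_iB(x_i,Kr_i)$. We have $|\nabla\phi|^2\leq\sum_i|\nabla\phi_i|^2$, first for finite minima and then by weak convergence. Also $\chi_\omega\phi^2\leq\sum_i\chi_{E_i}\phi_i^2$. The oscillation of $\eta^2$ on each disc is $o(1)$, hence
$$\int_\Omega\eta^2\big(d|\nabla\phi|^2+L\chi_\omega\phi^2\big)\leq\frac1{\kappa_1}\int_\Omega\eta^2d\sigma^1_\omega+o(W).$$
The cross term in $\mathcal{E}(\eta\phi)$ is at most $C|\mathcal B|^{1/2}\|\nabla\phi\|_2=o(W)$, and the remaining term is at most $d\int|\nabla\eta|^2$.
\end{proof}

The next lemma bounds survival from below, wherever the population starts. Let $w$ solve
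$$\partial_tw=d\Delta w-L\chi_\omega w\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,\qquad w(\cdot,0)=1.$$

\begin{lem}\label{surv}
Fix $m>0$ and $\eta\in C_c^\infty(\Omega)$ with $\int\eta^2=1$. Under \eqref{small}, for large $L$,
$$\log\int_Sw(x,t)\,dx\geq-t\big(\mathcal{Q}(\eta)+o(W)\big)-C\sqrt W,$$
uniformly in $t>0$ and in the measurable sets $S\subset\Omega$ with $|S|\geq m$.
\end{lem}

\begin{proof}
In $\Omega$ we have $0<w\leq1$, and $\partial_tw\leq0$ by comparison. Let $F=\log w\leq0$. For bounded $f\in H^1(\Omega)$ with compact support, testing the equation with $f^2/w$ gives
$$\int f^2\partial_tF=d\int|f\nabla F-\nabla f|^2-\mathcal{E}(f).$$
Since $F\to0$ locally uniformly as $t\to0$, and $\partial_tF\leq0$, it follows that
\begin{equation}\label{logs}
\int f^2F(\cdot,t)\geq-t\,\mathcal{E}(f),\qquad d\int f^2|\nabla F(\cdot,t)|^2\leq4\,\mathcal{E}(f).
\end{equation}

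Fix a finite union $U\subset\Omega$ of closed squares of a grid, connected through their edges, such that $\operatorname{supp}\eta\subset U$ and $|\Omega\setminus U|\leq m/3$. Take $f=\zeta\phi$ in \eqref{logs}, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ on $U$. By Lemma \ref{trial},
$$\int_{U\setminus\mathcal B}|\nabla F|^2\leq CW.$$
Let $G$ be the set of $x\in U$ such that neither the horizontal nor the vertical line through $x$ meets $\mathcal B$. Then $|U\setminus G|=o(1)$.

Let $R$ be the union of two adjacent squares of $U$. Any two points of $R\cap G$ are joined in $R\setminus\mathcal B$ by a horizontal and a vertical segment. Integrating along these segments gives
$$\int_{R\cap G}\int_{R\cap G}|F(x)-F(x')|\,dx\,dx'\leq C\int_{R\setminus\mathcal B}|\nabla F|.$$
For large $L$, the set $G$ fills at least half of every square. Chaining the rectangles, we obtain
\begin{equation}\label{osc}
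\int_G|F-\overline F|\leq C\sqrt W,
\end{equation}
where $\overline F$ is the mean of $F(\cdot,t)$ over $G$.

Since $F\leq0$ and $\phi=1$ on $G$, \eqref{logs} and \eqref{osc} give
$$\overline F\int_G\eta^2\geq\int_\Omega(\eta\phi)^2F-C\sqrt W\geq-t\,\mathcal{E}(\eta\phi)-C\sqrt W.$$
Here $\int_G\eta^2\to1$ and $\mathcal{E}(\eta\phi)\leq\mathcal{Q}(\eta)+o(W)=O(W)$. So $\overline F$ satisfies the asserted bound. Finally $|S\cap G|\geq m/2$, and by \eqref{osc} the mean of $F$ over $S\cap G$ is at least $\overline F-C\sqrt W$. Jensen's inequality completes the proof.
\end{proof}

A lattice of discs shows that the constant $\kappa_\gamma$ is attained.

\begin{lem}\label{lattice}
Let $D$ be a bounded Lipschitz domain and $0<\gamma\leq1$. Let $V=V(L)\geq c>0$ satisfy $\log(L/V)\sim\gamma\log L$. For large $L$ there is a union $\omega$ of disjoint discs of radius $\rho_\gamma$, with closures in $D$, such that $P(\omega)\leq(1+o(1))\kappa_\gamma V|D|$ and
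$$\int_D\big(d|\nabla f|^2+L\chi_\omega f^2\big)\geq V\int_Df^2\qquad\text{for all }f\in H^1(D).$$
\end{lem}

\begin{proof}
Write $\rho=\rho_\gamma$ and $\Gamma=2\pi\rho/\kappa_\gamma=2\pi d/(\gamma\log L)$. Fix $\delta>0$ and take a grid of side $\ell$, where $\ell^2=\Gamma/((1+\delta)V)$. Put a disc $B$ of radius $\rho$ at the centre of each square $Q\subset D$. The total length is at most $(1+\delta)\kappa_\gamma V|D|$, and $\log(\ell/\rho)\sim\frac\gamma2\log L$.

The means of $f$ on the concentric circles of radii $\rho$ and $\ell/2$ differ by at most $(\log(\ell/\rho)/2\pi)^{1/2}\|\nabla f\|_{L^2(Q)}$. Together with the scale invariant Poincar\'e and trace inequalities on $B$ and $Q$, this gives
$$\frac{\|f\|_{L^2(Q)}}{\ell}\leq\frac{\|f\|_{L^2(B)}}{\sqrt\pi\,\rho}+\Big(\sqrt{\frac{\log(\ell/\rho)}{2\pi}}+C\Big)\|\nabla f\|_{L^2(Q)}.$$
Both $1/(L\pi\rho^2)$ and $\log(\ell/\rho)/(2\pi d)$ are asymptotic to $1/(2\Gamma)$. By the Cauchy--Schwarz inequality,
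$$\int_Qf^2\leq\frac{1+o(1)}{(1+\delta)V}\int_Q\big(d|\nabla f|^2+L\chi_\omega f^2\big).$$

The part $D'$ of $D$ not covered by these squares lies within $2\ell$ of $\partial D$. Since $D$ is Lipschitz,
$$\int_{D'}f^2\leq C\ell\int_D\big(f^2+|f||\nabla f|\big)\leq C\ell\sqrt V\int_D\big(f^2+V^{-1}|\nabla f|^2\big).$$
As $\ell\sqrt V\to0$, adding these estimates proves the inequality for large $L$. It remains to let $\delta$ tend to zero slowly with $L$.
\end{proof}

For these regions $|\omega|=\rho_\gamma P(\omega)/2=o(P(\omega))$. Thus $\beta$ will not appear in the leading terms.

\section{The best subregion for harvesting and the profit it yields}

We first describe the limit problem. Let $X_t$ be reflected Brownian motion in $\overline\Omega$ with generator $d\Delta$. Put
$$\Prob=\int_\Omega y_0(x)\Prob_x\,dx,\qquad R_t=\exp\int_0^ta(X_{t'})\,dt',$$
and let $\E$ denote integration against the finite measure $\Prob$. Given $(\omega,u)$, let the path be caught at rate $\chi_\omega(X_t)u(X_t,t)$, by means of an independent exponential clock. Let $\tau$ be the time of capture, truncated at $T$. The Feynman--Kac formula reads
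$$\int_\Omega f\,y^u(\cdot,t)=\E[R_tf(X_t);\,\tau\geq t],\qquad\int_0^T\!\!\int_\omega uy^u=\E[R_\tau;\,\tau<T].$$

Let $Z(x,t)\geq1$ be the supremum of $\E_xR_{\tau'}$ over all stopping times $\tau'\leq T-t$. It is continuous, being the uniform limit of its discrete time analogues, and $Z(\cdot,T)=1$. By the theory of optimal stopping \cite[Chapter I]{PS}, the process $R_tZ(X_t,t)$ is a supermartingale, and
$$\tau_*=\inf\{t:\ Z(X_t,t)=1\}$$
is optimal. Define
$$Y_*=\int_\Omega y_0Z(\cdot,0)=\E R_{\tau_*},\qquad y_*(x)\,dx=\E[R_T;\,\tau_*=T,\ X_T\in dx],\qquad q=a^+y_*.$$
So $Y_*$ is the harvest obtainable with unlimited effort everywhere, and $y_*$ is the population that is then left to grow until time $T$. If $y^0$ is the solution of \eqref{state} with $u=0$, then $0\leq y_*\leq y^0(\cdot,T)$. If $a\geq0$ and $a\not\equiv0$, then $Z>1$ for $t<T$. In that case $y_*=y^0(\cdot,T)>0$ and $q\not\equiv0$.

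Maximizing the net profit is the same as minimizing the deficit
$$\mathcal{D}(\omega,u)=Y_*-\int_0^T\!\!\int_\omega uy^u\,dx\,dt+\mathcal{C}(\omega).$$

\begin{teo}\label{harvest}
Assume (H1), (H2), and let $s=\frac12\sqrt\alpha\,\big(3\log^3L/(dL)\big)^{1/4}$.

(i) As $L\to\infty$,
$$\inf_{\omega,u}\mathcal{D}(\omega,u)=\Big(2\int_\Omega\sqrt q\,dx+o(1)\Big)s.$$

(ii) Suppose that $q\not\equiv0$ and that $(\omega_L,u_L)$ attain the infimum up to $o(s)$. Then $\alpha P(\omega_L)\sim s\int_\Omega\sqrt q$, and the $\omega_L$ form a disc pattern with radius $\rho_{3/4}$ and density $\sqrt q$.
\end{teo}

\begin{proof}
Put $V=\log L/(4s)$. Then
\begin{equation}\label{scales}
\alpha\kappa_{3/4}V=s,\qquad\log(L/V)\sim\tfrac34\log L,\qquad e^{-Vs}=L^{-1/4}=o(s),\qquad V^{-1}=o(s).
\end{equation}
The idea is that a local absorption rate $Vv$ costs $sv$ per unit area. It forces the harvest to begin at time $T-s/v$, which forfeits the growth $sq/v$.

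\medskip\noindent\emph{Step 1: the upper bound.}
Take finitely many open squares with disjoint closures in $\Omega$. Let $v>0$ be constant on each of them and on the complement of their closures, which is a Lipschitz domain. Apply Lemma \ref{lattice} in each piece, with $\gamma=3/4$ and rate $Vv$. We obtain a region $\omega$ with
\begin{equation}\label{constr}
\mathcal{C}(\omega)\leq(1+o(1))s\int_\Omega v,\qquad\mathcal{E}(f)\geq V\int_\Omega vf^2\quad\text{for }f\in H^1(\Omega).
\end{equation}

Let $\mathcal S(t)$ be the Neumann semigroup of $d\Delta-L\chi_\omega$. Its kernel is at most the Neumann heat kernel, which is bounded by $Ct^{-1}e^{-|x-x'|^2/(Ct)}$ for $t\leq1$ \cite[Chapter 3]{D}. Take $t=n/V$, with $n$ fixed, and split the function $1$ into its parts outside and inside $B=B(x,n/\sqrt V)$. Then
\begin{align*}
(\mathcal S(t)1)(x)&\leq Ce^{-n/C}+\|\mathcal S(t/2)\|_{2\to\infty}\|\mathcal S(t/2)\|_{2\to2}|B|^{1/2}\\
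&\leq Ce^{-n/C}+C\sqrt n\,e^{-n\min v/2}.
\end{align*}
This is at most $1/2$ for a suitable $n$. Hence, under full effort, the mean time to capture is at most $C/V$ from every starting point.

Fix $\delta>0$ and let $v_\delta(x)$ be the essential infimum of $v$ on $\Omega\cap B(x,\delta)$. Put
$$t_0=T-\frac{s}{\min v},\qquad\tau_1=T-\frac{s}{v_\delta(X_{t_0})},\qquad\tau_0=\min(\tau_*,\tau_1).$$
Expose each path to the effort $U_t=L\mathbf 1_{\{t\geq\tau_0\}}$, and let $\tau$ be the resulting capture time, truncated at $T$.

This effort depends on the path, but an admissible effort has the same yield. We use the usual Markovian projection (cf.\ \cite{G}). Let $M_t=R_t\exp(-\int_0^t\chi_\omega(X_{t'})U_{t'}dt')$. Let $y$ and $g$ be the densities of $\E[M_t;X_t\in dx]$ and $\E[M_tU_t;X_t\in dx]$. They are bounded, and $g=uy$ for some $0\leq u\leq L$. It\^o's formula, applied to $M_tf(X_t)$ for each Neumann eigenfunction $f$, shows that $y$ solves \eqref{state} with this $u$. Its harvest is $\int_0^T\!\int_\omega g=\E[R_\tau;\tau<T]$. Therefore
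\begin{equation}\label{three}
\mathcal{D}(\omega,u)-\mathcal{C}(\omega)=\E[R_{\tau_*}-R_{\tau_0}]+\E[R_{\tau_0}-R_\tau]+\E[R_T;\tau=T].
\end{equation}

By the strong Markov property, the second term is $O(1/V)=o(s)$.

For the third term, the Gaussian bound shows that the path leaves $B(X_{t_0},\delta)$ during $[t_0,T]$ with probability $o(s)$. If it does not, and $v_\delta(X_{t_0})=\bar v$, it stays in a fixed relatively open subset of $\overline\Omega$ on which $v\geq\bar v$ a.e. By \eqref{constr}, the semigroup killed on leaving this set has $L^2$ norm at most $e^{-V\bar vt}$. The path is exposed throughout $[T-s/\bar v,T]$, and $X_{T-s/\bar v}$ has a bounded density. Summing over the finitely many values $\bar v$, we get $\Prob(\tau=T)\leq Ce^{-Vs}+o(s)=o(s)$.

For the first term, note that $(R_{\tau_*}-R_{\tau_0})/s$ is bounded. On $\{\tau_*<T\}$ it is eventually zero. On $\{\tau_*=T\}$ its upper limit is at most $R_Ta^+(X_T)/v_{2\delta}(X_T)$. We apply Fatou's lemma in \eqref{three} and let $\delta\to0$, obtaining
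$$\limsup\frac{\inf\mathcal{D}}{s}\leq\int_\Omega\Big(v+\frac qv\Big).$$
For any $c>0$ we may approximate $\sqrt q+c$ in measure by uniformly bounded step functions $v\geq c$ of the above kind. So the right side can be made arbitrarily close to $2\int\sqrt q$.

\medskip\noindent\emph{Step 2: early harvesting forfeits growth.}
Consider any sequence of pairs $(\omega,u)$ with $L\to\infty$ and $\mathcal{D}=O(s)$, and write $y=y^u$. Optional stopping gives $Y_*\geq\E[R_\tau Z(X_\tau,\tau)]$. Hence
\begin{equation}\label{split}
\mathcal{D}\geq\mathcal{C}(\omega)+\int_\Omega y(\cdot,T)+I,
\end{equation}
where
$$I=\E\big[R_\tau(Z(X_\tau,\tau)-1)\big]=\int_0^T\!\!\int_\omega(Z-1)uy.$$
The three terms in \eqref{split} are nonnegative, so each is $O(s)$. By \eqref{diam}, $|\omega|=O(s^2)$. Along a subsequence,
$$\alpha\sigma_\omega/s\rightharpoonup\mm,\qquad\alpha\sigma_\omega^{3/4}/s\rightharpoonup\nn\leq\mm.$$
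We claim that for each fixed $M>0$,
\begin{equation}\label{early}
I\geq\int_{T-Ms}^T\int_\Omega a^+\big(y_*(x)-y(x,t)\big)^+dx\,dt-o(s).
\end{equation}

Let $h=L^{-1/6}$, so that $h^2=o(s)$ and $s=o(h)$. By (H1), uniformly in $x$ as $t\to T$,
\begin{equation}\label{Zlow}
Z(x,t)\geq\E_xR_{T-t}=1+(a(x)+o(1))(T-t).
\end{equation}
Thus the random variable $N=\inf_{t<T}(Z(X_t,t)-1)/(T-t)$, which does not depend on $L$, is positive on the event $\mathcal A=\{\tau_*=T,\ a(X_T)>0\}$. For each $c>0$,
$$\Prob(N\geq c,\ \tau<T-h)\leq\frac{CI}{ch}\to0.$$
It follows that $\Prob(\mathcal A\cap\{\tau<T-h\})\to0$.

Let $\tilde y$ solve \eqref{state} with the effort switched off after time $T-h$. Then $\tilde y(\cdot,T)$ is the density of $\E[R_T;\tau\geq T-h,X_T\in dx]$. Hence $(y_*-\tilde y(\cdot,T))^+\to0$ in $L^1(\{a>0\})$. The semigroup of $d\Delta+a$ is analytic, so $\|\tilde y(\cdot,t)-\tilde y(\cdot,T)\|_2\leq CMs/h$ for $T-Ms\leq t\leq T$. Therefore
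\begin{equation}\label{tilde}
\sup_{T-Ms\leq t\leq T}\int_{\{a>0\}}\big(y_*-\tilde y(\cdot,t)\big)^+\to0.
\end{equation}

Take $0\leq\zeta\in C_c^\infty(\Omega)$ with $\zeta<a$ on its support. By \eqref{Zlow}, $Z-1\geq(T-t)\zeta$ for $t\geq T-h$ and large $L$. On $(T-h,T)$ the bounded function $z=\tilde y-y\geq0$ solves $\partial_tz-d\Delta z-az=\chi_\omega uy$, with $z(\cdot,T-h)=0$. Integration by parts gives
$$I\geq\int_{T-h}^T\int_\omega(T-t)\zeta uy=\int_{T-h}^T\int_\Omega\zeta z+O(h^2).$$
Now $z\geq0$ and $z\geq(y_*-y)^+-(y_*-\tilde y)^+$. With \eqref{tilde}, this proves \eqref{early} with $\zeta$ in place of $a^+$. Such functions $\zeta$ approximate $a^+$ in $L^1(\Omega)$, so the claim follows.

\medskip\noindent\emph{Step 3: late harvesting leaves too much behind.}
Fix $0<\delta<1$. Choose $\eta\in C_c^\infty((0,1)^2)$ with $\int\eta^2=1$ and $\eta^2\leq1+\delta$. Then choose $n$ with $d\int|\nabla\eta|^2\leq\delta n$. Consider the open squares $Q$, with $\overline Q\subset\Omega$, of a grid of side $\ell=\sqrt{n/V}$. Call $Q$ \emph{good} if
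$$\alpha\sigma_\omega(Q)+\int_Qy(\cdot,T)\leq\delta^{-2}s|Q|.$$
By \eqref{split}, the good squares cover $\Omega$ except for an area $O(\delta^2)+o(1)$. Set
$$v_Q=\frac{\alpha\sigma_\omega^{3/4}(Q)}{s|Q|},\qquad t_Q=\frac{(1-\delta)s}{v_Q+\delta}.$$
We claim that, for large $L$ and every good $Q$,
\begin{equation}\label{empty}
\int_Qy(\cdot,t)\leq\delta^2|Q|\qquad\text{for }T-t_Q\leq t<T.
\end{equation}

Rescale $Q$ to the unit square and divide time by $\ell^2$. The bound on the effort becomes $L'=L\ell^2=L^{3/4+o(1)}$, and
$$\ell\,\kappa_1(L')\sim\kappa_{3/4}(L),\qquad\ell\,\rho_1(L')\sim\rho_{3/4}(L).$$
For the image of $\omega\cap Q$, \eqref{scales} gives $W\leq1+n\delta^{-2}+o(1)$. Since also $|\omega|=o(\ell^2)$, this image satisfies \eqref{small} in the unit square.

By \eqref{diam}, its components that touch the boundary of the square miss $\operatorname{supp}\eta$. The other ones are images of components of $\omega$, by the uniqueness of the decomposition. Their efficiencies $e_1$ at the level $L'$ agree with the original $e_{3/4}$ up to a uniform factor $1+o(1)$. Consequently,
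$$\mathcal{Q}(\eta)+o(W)\leq\delta n+(1+\delta)nv_Q+o(1)\leq(1+\delta)n(v_Q+\delta).$$

Suppose that \eqref{empty} fails at time $t$. As $y$ is bounded, $y(\cdot,t)\geq\delta^2/2$ on a fixed fraction of $Q$. In $Q$ we have $y\geq0$ and $\partial_ty\geq d\Delta y-L\chi_\omega y-\|a\|_\infty y$. Comparison, the symmetry of the Dirichlet semigroup and Lemma \ref{surv} yield
$$\frac1{|Q|}\int_Qy(\cdot,T)\geq c\exp\Big(-(1+\delta)n(v_Q+\delta)\frac{t_Q}{\ell^2}\Big)=cL^{-(1-\delta^2)/4}.$$
For large $L$ this exceeds $\delta^{-2}s$, which is impossible in a good square. This proves \eqref{empty}.

\medskip\noindent\emph{Step 4: conclusion.}
Use \eqref{early} with $M=1/\delta$, together with \eqref{empty}. With $C$ independent of $\delta$,
$$\frac Is\geq(1-\delta)\sum_{Q\text{ good}}\int_Q\frac{q}{v_Q+\delta}\,dx-C\delta-o(1).$$
For every $\psi\in C(\overline\Omega)$ we have $q/(v_Q+\delta)\geq2\psi\sqrt q-\psi^2(v_Q+\delta)$. Let $L\to\infty$ and then $\delta\to0$. By \eqref{split},
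\begin{equation}\label{dual}
\liminf\frac{\mathcal{D}}s\geq\mm(\overline\Omega)+2\int_\Omega\psi\sqrt q\,dx-\int_{\overline\Omega}\psi^2d\nn.
\end{equation}
For $\psi=1$ the right side is $2\int\sqrt q+(\mm-\nn)(\overline\Omega)\geq2\int\sqrt q$. Together with Step 1, this proves (i).

If $\mathcal{D}/s\to2\int\sqrt q$, then $\mm=\nn$, and $\psi=1$ maximizes the right side of \eqref{dual}. The first variation gives $\nn=\sqrt q\,dx$. This holds for every convergent subsequence, so \eqref{crit} is satisfied and (ii) follows.
\end{proof}

Thus, when $q\not\equiv0$, half of the optimal deficit is asymptotically spent on the boundary. The number of discs is of order $L^{1/4}\log^{5/4}L$.

\subsection{A consequence for the level set approximation}

By \cite[Section 2]{AACM}, the largest harvest on a given $\omega$ is $-\int_\Omega y_0p(\cdot,0)$, where
\begin{equation}\label{adj}
\partial_tp+d\Delta p+ap=L\chi_\omega(1+p)^+,\qquad\partial_\nu p=0,\qquad p(\cdot,T)=0.
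\end{equation}
So the infimum over $\omega$ of $\int y_0p(\cdot,0)+\mathcal{C}(\omega)$ is $\inf\mathcal{D}-Y_*$. Let $H_\varepsilon(z)=\frac12+\frac1\pi\arctan(z/\varepsilon)$. The approximation in \cite{AACM} minimizes, over smooth functions $\varphi$,
$$J_\varepsilon(\varphi)=\int_\Omega y_0p_\varphi(\cdot,0)+\alpha\int_\Omega H_\varepsilon'(\varphi)|\nabla\varphi|+\beta\int_\Omega H_\varepsilon(\varphi).$$
Here $p_\varphi$ solves \eqref{adj} with the right side $LH_\varepsilon(\varphi)(1+p)H_\varepsilon(1+p)$.

\begin{cor}
Assume (H1), (H2) and $q\not\equiv0$. For every sufficiently large $L$,
$$\limsup_{\varepsilon\to0}\ \inf_\varphi J_\varepsilon(\varphi)\leq CL^{-1/2}\log L-Y_*<\inf\mathcal{D}-Y_*.$$
\end{cor}

\begin{proof}
Take the constant $\varphi$ for which $H_\varepsilon(\varphi)=L^{-1/2}$. We have $|zH_\varepsilon(z)-z^+|\leq\varepsilon/\pi$. Hence, as $\varepsilon\to0$, $-\int y_0p_\varphi(\cdot,0)$ tends to the largest harvest for $\omega=\Omega$ and effort at most $\sqrt L$. Expose each path to this effort from the time $\min(\tau_*,T-L^{-1/2}\log L)$ onward. Each term on the right of \eqref{three} is then $O(L^{-1/2}\log L)$, which gives the first inequality. The second follows from Theorem \ref{harvest}.
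\end{proof}

The gap arises because $H_\varepsilon'(\varphi)|\nabla\varphi|=|\nabla H_\varepsilon(\varphi)|$. For every $\varepsilon$, the mollified problem therefore admits fractional densities and charges only their total variation. In two-phase image segmentation with fixed intensities, the remaining terms are linear in the density and this relaxation is exact \cite{CEN}. The harvest is not linear in the density.

\section{Eradicating an age-structured pest at the least cost}

Denote age by $\xi\in(0,A)$, where $A<\infty$. The pest density $y(x,\xi,t)$ of \cite[Section 3]{AACM} satisfies
\begin{equation}\label{pest}
\left\{\begin{array}{l}
\partial_ty+\partial_\xi y+\mu(\xi)y-d\Delta y=-\mathcal{M}\big(\int_0^Ay\,d\xi\big)y-\chi_\omega(x)u(x,t)y,\\[1mm]
\partial_\nu y=0\quad\text{for }x\in\partial\Omega,\\[1mm]
y(x,0,t)=\int_0^Ab(\xi)y(x,\xi,t)\,d\xi,\qquad y(x,\xi,0)=y_0(x,\xi).
\end{array}\right.
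\end{equation}
We keep the hypotheses of that paper:
\begin{description}
\item[(H1')] the fertility $b$ is continuous and nonnegative on $[0,A]$;
\item[(H2')] the mortality $\mu$ is continuous and nonnegative on $[0,A)$, and $\int_0^A\mu=\infty$;
\item[(H3')] $y_0$ is bounded, measurable and nonnegative;
\item[(H4')] $\mathcal{M}\in C^1([0,\infty))$, $\mathcal{M}(0)=0$, $\mathcal{M}'>0$ on $(0,\infty)$, and $\mathcal{M}(\infty)=\infty$.
\end{description}

\begin{defi}
A region $\omega$ is \emph{eradicating} if, for each $y_0$ satisfying (H3'), some effort $0\leq u\leq L$ drives the solution of \eqref{pest} to zero in $L^\infty(\Omega\times(0,A))$ as $t\to\infty$.
\end{defi}

For $b\not\equiv0$, the intrinsic growth rate $r^*$ is the real root of
$$\int_0^Ab(\xi)\exp\Big(-r\xi-\int_0^\xi\mu\Big)d\xi=1.$$
Let $\lambda_1^\omega$ be the minimum of $\mathcal{E}(f)$ over $f\in H^1(\Omega)$ with $\|f\|_2=1$. By \cite[Theorem 4]{AACM}, the condition $\lambda_1^\omega\geq r^*$ is necessary for $\omega$ to be eradicating, and $\lambda_1^\omega>r^*$ is sufficient. The comparison arguments that prove this use only the measurability of $\omega$.

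\begin{teo}\label{erad}
Assume (H1'), (H2'), (H4'), $b\not\equiv0$ and $r^*>0$. As $L\to\infty$,
$$\inf\{\mathcal{C}(\omega):\ \omega\text{ is eradicating}\}\sim2\alpha r^*|\Omega|\sqrt{\frac{\log L}{dL}}.$$
Eradicating regions whose price is asymptotic to this value form a disc pattern with radius $\rho_1$ and constant density. The number of discs is asymptotic to $r^*|\Omega|\log L/(2\pi d)$.
\end{teo}

\begin{proof}
The asserted value is $\alpha\kappa_1r^*|\Omega|$. The upper bound is Lemma \ref{lattice} with $D=\Omega$, $\gamma=1$ and $V=r^*+1/L$.

Conversely, take eradicating regions with $\mathcal{C}(\omega)=O(\kappa_1)$. Then \eqref{small} holds and $W=O(1)$. Along a subsequence, $\sigma_\omega/\kappa_1\rightharpoonup\mm$ and $\sigma^1_\omega/\kappa_1\rightharpoonup\nn\leq\mm$. We have $r^*\|\eta\phi\|_2^2\leq\mathcal{E}(\eta\phi)$, so Lemma \ref{trial} gives
$$d\int_\Omega|\nabla\eta|^2+\int_{\overline\Omega}\eta^2d\nn-r^*\int_\Omega\eta^2\geq0\qquad\text{for all }\eta\in C^1(\overline\Omega).$$
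The choice $\eta=1$ yields $\mm(\overline\Omega)\geq\nn(\overline\Omega)\geq r^*|\Omega|$, which is the lower bound.

For nearly optimal regions these are equalities. Then $\mm=\nn$, and $\eta=1$ minimizes the quadratic form above. Its first variation gives $\nn=r^*dx$. So \eqref{crit} holds, and the number of discs is asymptotic to $\kappa_1r^*|\Omega|/(2\pi\rho_1)$.
\end{proof}

The optimal control problem posed in \cite[Section 3]{AACM} fixes $y_0$ and $T$, takes $u\equiv L$ in \eqref{pest}, and minimizes
$$\Phi(\omega)=\int_0^A\!\!\int_\Omega y(x,\xi,T)\,dx\,d\xi+\mathcal{C}(\omega).$$
Its leading term turns out not to depend on $b$, $\mu$, $\mathcal{M}$ or $y_0$.

\begin{teo}\label{final}
Assume (H1')--(H4'), and suppose that the uncontrolled population is not identically zero at time $T$. As $L\to\infty$,
$$\inf_\omega\Phi(\omega)\sim\frac{\alpha|\Omega|}{T}\sqrt{\frac{\log^3L}{dL}}.$$
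Regions for which $\Phi$ is asymptotic to this value form a disc pattern with radius $\rho_1$ and constant density. The number of discs is asymptotic to $|\Omega|\log^2L/(4\pi dT)$.
\end{teo}

\begin{proof}
Let $z(x,\xi,t)$ solve \eqref{pest} without diffusion, logistic term and control, with $x$ as a parameter. It is bounded for $t\leq T$. Let $\mathcal S(t)$ be the Neumann semigroup of $d\Delta-L\chi_\omega$. The function $\tilde y=\mathcal S(t)z(\cdot,\xi,t)$ solves \eqref{pest} with $\mathcal{M}=0$ and $u\equiv L$.

By the comparison principle for linear age-structured equations \cite{A}, $e^{-ct}\tilde y\leq y\leq\tilde y$ on $[0,T]$, where $c=\mathcal{M}(A\|z\|_\infty)$. With $g=\int_0^Az(\cdot,\xi,T)\,d\xi$ we obtain
\begin{equation}\label{reduce}
e^{-cT}\int_\Omega\mathcal S(T)g\leq\Phi(\omega)-\mathcal{C}(\omega)\leq\int_\Omega\mathcal S(T)g.
\end{equation}
Neither $c$ nor $g$ depends on $L$ or $\omega$. Taking $\omega=\emptyset$ shows that $g\not\equiv0$.

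Let $V=\log L/(2T)$, so that the asserted value is $\alpha\kappa_1V|\Omega|$. For the region of Lemma \ref{lattice} with $D=\Omega$ and $\gamma=1$, the right side of \eqref{reduce} is at most $Ce^{-VT}=CL^{-1/2}=o(\kappa_1V)$. This proves the upper bound.

Now let $\Phi(\omega)=O(\kappa_1V)$. Then \eqref{small} holds and $W=O(V)$. Along a subsequence, $\sigma_\omega/(\kappa_1V)\rightharpoonup\mm$ and $\sigma^1_\omega/(\kappa_1V)\rightharpoonup\nn\leq\mm$. Choose a set $S$ of positive measure on which $g\geq c_1>0$. By symmetry and comparison,
$$\int_\Omega\mathcal S(T)g=\int_\Omega g\,\mathcal S(T)1\geq c_1\int_Sw(\cdot,T).$$
Let $\eta\in C_c^\infty(\Omega)$ with $\int\eta^2=1$. Since $\sqrt W=o(V)$, Lemma \ref{surv} and \eqref{reduce} give
$$-VT\Big(\int\eta^2d\nn+o(1)\Big)\leq\log\Phi(\omega)\leq-\Big(\frac12+o(1)\Big)\log L=-VT(1+o(1)).$$
Thus $\int\eta^2d\nn\geq\int\eta^2dx$ for every $\eta\in C_c^\infty(\Omega)$, and so $\mm\geq\nn\geq dx$. This is the lower bound.

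For nearly optimal regions $\mm(\overline\Omega)\leq|\Omega|$, so $\mm=\nn=dx$. Hence \eqref{crit} holds, and the number of discs is asymptotic to $\kappa_1V|\Omega|/(2\pi\rho_1)$.
\end{proof}

Let $\Psi_\varepsilon(\varphi)$ be the mollified version of $\Phi$ used in \cite{AACM}. It is obtained by replacing $\chi_\omega$ with $H_\varepsilon(\varphi)$, and $P(\omega)$ with $\int_\Omega H_\varepsilon'(\varphi)|\nabla\varphi|$.

\begin{cor}
Under the hypotheses of Theorem \ref{final}, for all large $L$ and every $\varepsilon>0$,
$$\inf_\varphi\Psi_\varepsilon(\varphi)\leq\frac{C}{\sqrt{L\log L}}\,\inf_\omega\Phi(\omega),$$
with $C$ independent of $L$ and $\varepsilon$.
\end{cor}

\begin{proof}
Take the constant $\varphi$ for which $H_\varepsilon(\varphi)=\log L/(TL)$. As in \eqref{reduce}, the final population is at most $L^{-1}\int_\Omega g$, and the length term vanishes. So $\Psi_\varepsilon(\varphi)\leq CL^{-1}\log L$, and Theorem \ref{final} gives the result.
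\end{proof}

\end{document}
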